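# TEST SETS FOR NEAR (C,ε)-SUBCONVEXLIKENESS AND THE LIMITS OF SACH'S CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** This work studies how far Sach's characterization of near cone-subconvexlikeness extends to co-radiant sets. Call $T$ a test set for $C$ if, for all nonempty $B$ and all $\varepsilon>0$, the convexity of $\operatorname{clcone}(B+\varepsilon C)$ is equivalent to $\operatorname{co}B+\varepsilon T\subseteq\operatorname{clcone}(B+\varepsilon C)$. First, all test sets are described for every solid closed convex co-radiant set in a locally convex space, other than the whole space and half-spaces. Then, for $H_m=\{y\in\mathbb R^m_+:\sum y_i\ge1\}$ with $m\ge3$, it is shown that no test set is finite and that the least Hausdorff dimension of a closed test set is exactly $m-3$. No solid, line-free, polyhedral co-radiant set in $\mathbb R^m$ requires a larger dimension. When $m$ is part of the input, deciding near $(H_m,\varepsilon)$-subconvexlikeness of a finite rational set is polynomial for $\varepsilon=0$ and coNP-complete for each rational $\varepsilon>0$. Finally, for solid polyhedral $C$ generating a closed pointed cone in $\mathbb R^m$, $m\ge2$, the inclusion given by a closed set $T\subseteq C$ can replace near subconvexlikeness in the Lagrangian multiplier theorem if and only if $T$ is a test set.

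**Key words:** *near (C,ε)-subconvexlikeness, co-radiant set, test set, (C,ε)-Benson proper efficient elements, Lagrangian multiplier theorem*

**Mathematics Subject Classification:** *90C29, 52A20, 68Q17*

## 1 Introduction

Linear scalarization and multiplier rules in vector optimization need some form of convexity. Two of the weakest forms in use are near cone-subconvexlikeness [14] and its version for approximate solutions, near $(C,\varepsilon)$-subconvexlikeness [7, 4]. They ask for the convexity of $\operatorname{clcone}(B+K)$ and of $\operatorname{clcone}(B+\varepsilon C)$, respectively, where $B$ is an image set, $K$ is a convex cone and $C$ is a co-radiant set. For the first notion, Sach [11] found a criterion which involves only convex combinations of points of $B$:

$$\operatorname{clcone}(B+K)\text{ is convex}\iff \operatorname{co}B\subseteq\operatorname{clcone}(B+K).\tag{1.1}$$

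On the right, it is enough to check the segments joining two points of $B$.

Tang and Gao [13] asked whether (1.1) survives when $K$ is replaced by $\varepsilon C$. For convex $C$ they proved that it does if $0\in\operatorname{cl}C$, and they gave a planar counterexample without this assumption. However, $0\in\operatorname{cl}C$ forces $\operatorname{cl}C$ to be a cone, so their equivalence does not cover a tolerance set that stays away from the origin. Recent work on co-radiant sets [5, 6] avoids convexity assumptions by nonlinear separation. To our knowledge, the question of what should replace (1.1) has not been settled.

A natural repair is to translate $\operatorname{co}B$ by the points of a fixed set $T$, and to ask for

$$\operatorname{clcone}(B+\varepsilon C)\text{ is convex}\iff \operatorname{co}B+\varepsilon T\subseteq\operatorname{clcone}(B+\varepsilon C)\tag{1.2}$$

for all $B$. The results of [11, 13] concern $T=\{0\}$, while $T=C$ works trivially. How small can $T$ be? For a polyhedron one might expect the vertices to suffice, or at least some finite set. This fails already for the standard set

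$$H_m=\{y\in\mathbb R^m_+:y_1+\dots+y_m\ge1\},\qquad m\ge3,$$

which is the closure of a co-radiant set describing Helbig's $\varepsilon$-efficiency (see [8]).

The paper has four aims. First, to describe all sets $T$ satisfying (1.2) when $C$ is solid, closed and convex, and is neither the whole space nor a half-space (Section 3). Second, to show that the least dimension of a closed such set is $m-3$ for $H_m$, $m\geq3$, and that this is the worst case among solid line-free polyhedra (Section 4). Third, to show that no criterion of any form can be checked in polynomial time for the family $H_m$, unless P = NP (Section 5). Fourth, to show for solid polyhedra generating a closed pointed cone in $\mathbb R^m$, $m\ge2$, that no other closed $T\subseteq C$ suffices for the Lagrangian multiplier theorem (Section 6).

## 2 Preliminaries

Let $Y$ and $Z$ be real locally convex Hausdorff spaces with duals $Y^*$ and $Z^*$. We write int, ri, cl, bd and co for interior, relative interior, closure, boundary and convex hull. A set is *solid* if its interior is nonempty. We put $\operatorname{cone}B=\{\lambda b:\lambda\ge0,\ b\in B\}$, and define $\operatorname{cone}_+B$ likewise with $\lambda>0$. The positive polar of a cone $K$ is $K^+$. In $\mathbb R^m$, the coordinate vectors are $e_1,\dots,e_m$, their sum is $\mathbf 1$, and

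$$\sigma(y)=\sum_i y_i,\qquad \Delta=\{y\in\mathbb R^m_+:\sigma(y)=1\}.$$

**Definition 2.1** ([7, 8]). A set $C\subseteq Y$ is *co-radiant* if $\alpha C\subseteq C$ for all $\alpha>1$. Put $C(\varepsilon)=\varepsilon C$ for $\varepsilon>0$ and $C(0)=\operatorname{cone}_+C$. A nonempty set $B\subseteq Y$ is *nearly $(C,\varepsilon)$-subconvexlike* if $\operatorname{clcone}(B+C(\varepsilon))$ is convex.

This property depends only on $\operatorname{cl}C$. From now on, **$C$ is a solid closed convex co-radiant set which is neither $Y$ nor a half-space**, and

$$K=\operatorname{clcone}C,\qquad M(B)=\operatorname{clcone}(B+C)=\operatorname{cl}\operatorname{cone}_+(B+C).$$

Since $\operatorname{clcone}(B+\varepsilon C)=M(\varepsilon^{-1}B)$, every $\varepsilon>0$ reduces to $\varepsilon=1$. The following facts are standard; compare [13, Lemma 2.4].

**Lemma 2.2.** *Let $B\subseteq Y$ be nonempty. Then*

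(i) *$K$ is the recession cone of $C$; in particular $C+K\subseteq C$ and $K\ne Y$;*

(ii) *$M(B)+K\subseteq M(B)$;*

(iii) *$M(B)$ is convex if and only if $\operatorname{co}B+C\subseteq M(B)$.*

*Proof.* (i): For $c,c'\in C$ and $\lambda\ge0$, the point $c+\lambda c'$ is $1+\lambda$ times a point of $C$. As $C$ is closed, $C+K\subseteq C$. Conversely, a recession direction $k$ equals $\lim_n(c+nk)/n\in K$.

(ii): Use $\lambda(b+c)+k=\lambda(b+c+k/\lambda)$ and take closures.

(iii): We have $\operatorname{co}(B+C)=\operatorname{co}B+C$, and the closed cone generated by this set is convex. □

For $g\in C$, the cone of inner normals at $g$ is

$$N(g)=\{f\in Y^*:f(c)\ge f(g),\ \forall c\in C\}.$$

Since $C$ is solid, $N(g)\neq\{0\}$ exactly when $g\in\operatorname{bd}C$. For $O\subseteq Y$ put

$$K_O=\{k\in Y:f(k)\ge0,\ \forall g\in O\cap C,\ \forall f\in N(g)\}.$$

This is a closed convex cone containing $K$, and it decreases as $O$ increases.

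If $C\subseteq\mathbb R^m$ is polyhedral, we fix an irredundant description $C=\{y:s_j(y)\ge0,\ j\in I\}$, where $s_j=f_j-\beta_j$ and $f_j$ is linear. The facets are $C_j=C\cap\{s_j=0\}$. With $K_J=\{k:f_j(k)\ge0,\ j\in J\}$, we have

$$K_O=K_{J(O)},\quad\text{where }J(O)=\{j\in I:O\cap C_j\ne\emptyset\}.\tag{2.1}$$

## 3 Characterizations of Test Sets

**Definition 3.1.** Let $T\subseteq Y$ be nonempty. A nonempty set $B\subseteq Y$ *passes the $T$-test* if $\operatorname{co}B+T\subseteq M(B)$. We call $T$ a *test set* for $C$ if the sets passing the $T$-test are exactly those for which $M(B)$ is convex.

For example, the vertices of $H_3$ do not form a test set. Let $B=-\{(0,1,1),(1,0,1),(1,1,0)\}$. Then $M(B)=\{y:\max_i y_i\ge0\}$ is not convex. Yet the $i$th coordinate of $p+e_i$ is nonnegative for every $p\in\operatorname{co}B$.

The next notion refers to $C$ alone.

**Definition 3.2.** A *cap* of $C$ is an open convex set $O$ such that $O\cap C\ne\emptyset$ and $O-K_O\subseteq O$.

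**Lemma 3.3.** *Let $O$ be an open convex set which meets $C$. Then*

(i) *$O\cap(C+K_O)\subseteq C$;*

(ii) *$O-K_O$ is a cap;*

(iii) *if $O$ is a cap and $g\in O\cap C$, then $g+(K_O\cap-K_O)\subseteq C$. Hence, for a cap $O$, the cone $K_O$ is pointed whenever $K$ is.*

*Proof.* (i): Suppose $y=c+k\in O\setminus C$ with $c\in C$ and $k\in K_O$. Choose $z\in O\cap\operatorname{int}C$. The open segment $(z,y)\subseteq O$ contains a point $g\in\operatorname{bd}C$. For a nonzero $f\in N(g)$ we have $f(z)>f(g)$, and so $f(y)<f(g)$. But $f(y)=f(c)+f(k)\ge f(g)$.

(ii): The set $O'=O-K_O$ is open and convex and contains $O$. Thus $K_{O'}\subseteq K_O$, and $O'-K_{O'}\subseteq O'$.

(iii): The set in question lies in $O\cap(C+K_O)$. Apply (i), and then Lemma 2.2(i). □

**Theorem 3.4.** *Every test set is contained in $C$. For a nonempty set $T\subseteq C$, the following statements are equivalent.*

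(i) *$T$ meets every cap of $C$.*

(ii) *$T$ is a test set for $C$.*

(iii) *If $B$ passes the $T$-test and $(B+C)\cap(-\operatorname{int}K)=\emptyset$, then some nonzero $f\in Y^*$ is nonnegative on $B+C$.*

*Proof.* If $t\notin C$, choose $f\in Y^*$ with $f(t)<\beta:=\inf_Cf$, and choose $b$ with $f(b)=-\beta$. Then $M(\{b\})$ is convex and lies in $\{f\ge0\}$, while $f(b+t)<0$. So $t$ belongs to no test set.

(i)⇒(ii): If $M(B)$ is convex, then $B$ passes the $T$-test by Lemma 2.2(iii). Conversely, suppose that $B$ passes the test and $M(B)$ is not convex. Then some $u\in\operatorname{co}B+C$ has an open convex neighbourhood $U$ disjoint from $M(B)$. As $M(B)$ is a cone, we may replace $U$ by $\operatorname{cone}_+U$.

The open convex set $O=U-\operatorname{co}B$ meets $C$. By Lemma 3.3(ii), there is $t\in T$ of the form

$$t=u'-p-k,\qquad u'\in U,\ p\in\operatorname{co}B,\ k\in K_O.$$

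The open set $U-k$ contains $p+t\in M(B)$. So it contains a point $\lambda(b+c)$ with $\lambda>0$, $b\in B$, $c\in C$. Put $y=c+k/\lambda$. Then $b+y\in U$, and therefore

$$y\in O\cap(C+K_O)\subseteq C.$$

Hence $b+y\in U\cap M(B)$, a contradiction.

(ii)⇒(iii): The complement of $-\operatorname{int}K$ is a closed cone containing $B+C$, so it contains $M(B)$. Separate the convex cone $M(B)$ from $-\operatorname{int}K$.

(iii)⇒(i): Suppose that a cap $O$ misses $T$. Then $O\ne Y$, so $K_O\ne Y$, and

$$B=-(O\cap\operatorname{bd}C)$$

is nonempty. Since $C+\operatorname{int}K\subseteq\operatorname{int}C$, the set $B+C$ misses $-\operatorname{int}K$.

We first prove

$$Y\setminus(-K_O)\subseteq M(B).\tag{3.1}$$

If $v\notin-K_O$, there are $g\in O\cap C$ and $f\in N(g)$ with $f(v)>0$. For small $\tau>0$, the point $g-\tau v$ lies in the open set $O\setminus C$. Choose $z\in O\cap\operatorname{int}C$ so close to $g$ that $z-\tau v\in O\setminus C$. Then $g'=z-\tau'v\in O\cap\operatorname{bd}C$ for some $\tau'\in(0,\tau)$. Thus $v=(z-g')/\tau'\in M(B)$.

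Now let $p\in\operatorname{co}B\subseteq-O$ and $t\in T$. If $p+t\in-K_O$, then $t\in O-K_O\subseteq O$, which is excluded. So $B$ passes the $T$-test by (3.1).

By (iii), some $f\ne0$ is nonnegative on $M(B)$. Then (3.1) and the closedness of $K_O$ give $\{f\ge0\}\subseteq K_O$. Take $g\in O\cap\operatorname{bd}C$. A nonzero element of $N(g)$ is nonnegative on $K_O$, so it is a positive multiple of $f$. Hence $C\subseteq\{f\ge f(g)\}$, and $f>0$ on $\operatorname{int}K$. Lemma 3.3(iii) gives $g+\ker f\subseteq C$. Adding $K$, we obtain $C=\{f\ge f(g)\}$, contrary to our standing assumption. □

**Corollary 3.5.**

(i) *The set $\operatorname{bd}C$ is a test set. A set is a test set if and only if its closure is.*

(ii) *Every test set $T$ satisfies $C=\operatorname{cl}(\operatorname{co}T+K)$. A singleton $\{q\}$ is a test set if and only if $C=q+K$.*

(iii) *If $Y=\mathbb R^m$, every closed test set contains all exposed points of $C$.*

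*Proof.* (i): A cap missing $\operatorname{bd}C$ would have $K_O=Y$, hence $O=Y$, which is absurd. The second assertion holds because caps are open and $C$ is closed.

(ii): Let $f\in K^+$, $\gamma>\inf_Cf$ and $O=\{f<\gamma\}$. Take $c\in O\cap C$. If $k\in K_O$ and $f(k)<0$, then Lemma 3.3(i) gives $c+\lambda k\in C$ for all $\lambda>0$. This contradicts $f\ge0$ on $C$. So $O$ is a cap, and therefore

$$\inf_Tf=\inf_Cf,\qquad\forall f\in K^+.\tag{3.2}$$

The first assertion follows by separation, and it gives $C=q+K$ when $T=\{q\}$. Conversely, if $C=q+K$, every cap contains a point $q+k$ with $k\in K$, and hence contains $q$.

(iii): If $x$ is the only minimizer of $f$ on $C$, then $f\in K^+$ and every minimizing sequence converges to $x$. Apply (3.2). □

**Remark 3.6.** With $q=0$, part (ii) shows that the assumption $0\in\operatorname{cl}C$ in [13, Corollary 3.8] is necessary for each individual set $C$ considered here. By part (i), any dense subset of $\operatorname{bd}C$ is a test set, so the dimension question is meaningful only for closed test sets. If every boundary point is exposed, as for $\{y\in\mathbb R^m_+:\prod_i y_i\ge1\}$ with $m\ge2$, the smallest closed test set is $\operatorname{bd}C$.

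## 4 The Size of Test Sets for Polyhedral Co-Radiant Sets

We begin with $C=H_m$, for which $K=\mathbb R^m_+$. An *inscribed polytope* is a set $\operatorname{co}\{g^1,\dots,g^m\}$ with $g^i\in\Delta$ and $g^i_i=0$ for each $i$.

**Theorem 4.1.** *Let $m\ge2$. A closed set $T\subseteq H_m$ is a test set for $H_m$ if and only if it contains $e_1,\dots,e_m$ and meets every inscribed polytope.*

*Proof.* The facets of $H_m$ are $\Delta$ and $H_m\cap\{y_i=0\}$, $i=1,\dots,m$.

Let $T$ be a test set. It contains the exposed points $e_i$ by Corollary 3.5(iii). Let $R$ be an inscribed polytope and $\eta>0$. The open convex set $O=R+\eta\mathbf 1-\operatorname{int}K$ contains $R$. So $K_O=K$ by (2.1), and $O$ is a cap. Hence there are $t_\eta\in T$ and $r_\eta\in R$ with $0\le t_\eta\le r_\eta+\eta\mathbf 1$. Letting $\eta\to0$ along a subsequence, we get $t\in T$ and $r\in R$ with $t\le r$. As $\sigma(t)\ge1=\sigma(r)$, we have $t=r$.

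Conversely, let $O$ be a cap. If $y\in O\cap H_m$, then $y/\sigma(y)\in O-K\subseteq O$. Consider two cases.

Case 1. $O$ meets every facet $H_m\cap\{y_i=0\}$. After normalizing, we see that $O$ contains an inscribed polytope.

Case 2. $O$ misses $H_m\cap\{y_i=0\}$ for some $i$. Take $y\in O\cap\Delta$. By (2.1), $y-e_i\in K_O$, and so $e_i\in O$.

In both cases $T$ meets $O$, and Theorem 3.4 applies. □

In particular, $\{e_1,e_2\}$ is a test set for $H_2$, the set used in the counterexample of [13]. With three or more objectives the situation changes.

**Theorem 4.2.** *Let $m\ge3$.*

(i) *Every test set for $H_m$ is infinite, and every closed one has positive $(m-3)$-dimensional Hausdorff measure.*

(ii) *Let $T^*$ consist of the points $y\in\Delta$ for which the ratio of any two nonzero numbers among $y_1,y_2,y_3$ is an integer power of $2$. Then $T^*$ is a compact test set for $H_m$ of Hausdorff dimension $m-3$.*

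*Proof.* (i): Let $T$ be a closed test set. Let $u_1,\dots,u_m\in\mathbb R^2$ be the vertices of a regular polygon inscribed in the unit circle. The affine map

$$\ell(x)=\tfrac1m\big(1-\langle x,u_1\rangle,\dots,1-\langle x,u_m\rangle\big)$$

sends $\mathbb R^2$ onto a two-dimensional plane $\Pi\subseteq\{\sigma=1\}$. Let $L$ be its direction space. The point $g^i=\ell(u_i)$ has $i$th coordinate zero and all other coordinates positive. Choose $v^i\in L$ with $v^i_i=1$.

For every small $w$ with $\sigma(w)=0$, the points

$$g^i+w-w_iv^i,\qquad i=1,\dots,m,$$

span an inscribed polytope lying in $\Pi+w$. By Theorem 4.1, $T$ meets all these planes. Hence the orthogonal projection of $T$ onto the $(m-3)$-dimensional space $L^\perp\cap\{\sigma=0\}$ contains a ball of that space. Orthogonal projections do not increase Hausdorff measure, so the second assertion follows.

For $m\ge4$ this also excludes finite test sets. Let $m=3$ and let $T$ be finite. Choose $g^1\in\Delta$ with $g^1_1=0$ such that $[e_1,g^1]$ contains no point of $T\setminus\{e_1\}$. Put $g^2=(1-\delta,0,\delta)$ and $g^3=(1-\delta,\delta,0)$. The inscribed triangle $\operatorname{co}\{g^1,g^2,g^3\}$ misses $e_1$ and tends to $[e_1,g^1]$ as $\delta\downarrow0$. So it misses $T$ for small $\delta$, and $T$ is not a test set.

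(ii): The set $T^*$ is compact and contains each $e_i$. The condition defining it confines $(y_1,y_2,y_3)$ to countably many rays. So $T^*$ lies in countably many affine subspaces of dimension $m-3$. In view of (i) and Theorem 4.1, it remains to show that $T^*$ meets every inscribed polytope $\operatorname{co}\{g^1,\dots,g^m\}$.

For $i=1,2,3$, let $a^i\in\mathbb R^3_+$ consist of the first three coordinates of $g^i$. If some $a^i$ has two zero coordinates, then $g^i\in T^*$. Otherwise $a^1,a^2,a^3$ are positive multiples of $(0,1,\alpha)$, $(\beta,0,1)$, $(1,\gamma,0)$ with $\alpha,\beta,\gamma>0$. Multiplying the coordinates by $d_1,d_2,d_3>0$ changes these parameters to

$$\alpha d_3/d_2,\qquad\beta d_1/d_3,\qquad\gamma d_2/d_1.$$

Choose the $d_i$ so that all three equal $a=(\alpha\beta\gamma)^{1/3}$. The solution of

$$x=\lambda_1(0,1,a)+\lambda_2(a,0,1)+\lambda_3(1,a,0)$$

is given by $(1+a^3)\lambda_1=x_2-ax_1+a^2x_3$ and its cyclic permutations. For $x\in[1,2]^3$, each right-hand side is at least $(1-a)^2\ge0$.

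Therefore the convex cone generated by $a^1,a^2,a^3$ contains the box $\prod_{i=1}^3[1/d_i,2/d_i]$. This box contains a point whose three coordinates are powers of $2$. Normalizing its coefficients gives a convex combination of $g^1,g^2,g^3$ in $T^*$. □

**Remark 4.3.** The choice of a multiplicative grid was suggested by the uniform lower bound for the area of ideal triangles in Hilbert geometry [2]. That result is not used in the proof.

Next we show that no line-free polyhedron is worse than $H_m$.

**Theorem 4.4.** *Let $m\ge3$, let $C\subseteq\mathbb R^m$ be polyhedral, and let $K$ be pointed. Then $C$ has a compact test set which is a countable union of polytopes of dimension at most $m-3$.*

*Proof.* Let $Q$ be the convex hull of the vertices of $C$, so that $C=Q+K$. If $q+k$ lies in a face of $C$, with $q\in Q$ and $k\in K$, then $q$ lies in the same face. Let $S$ be the intersection of $Q$ with the union of the faces of dimension at most $m-3$. It is a nonempty finite union of polytopes.

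*Step 1. A compact family of sets to be met.* Let $\mathcal G$ be the disjoint union of the compact spaces $\prod_{j\in J}(Q\cap C_j)$, over all $J\subseteq I$ for which $K_J$ is pointed. Such a set $J$ has at least $m$ elements. For $\mathbf g=(g^j)_{j\in J}\in\mathcal G$ put

$$R(\mathbf g)=\big(\operatorname{co}\{g^j:j\in J\}-K_J\big)\cap C.$$

This is a polytope, because its recession cone is $K\cap-K_J=\{0\}$. It contains every $g^j$ and satisfies

$$(R(\mathbf g)-K_J)\cap C=R(\mathbf g).\tag{4.1}$$

Let $O$ be a cap. By (2.1) and Lemma 3.3(iii), $K_{J(O)}$ is pointed. Since $O-K\subseteq O$, the set $O$ meets $Q\cap C_j$ for each $j\in J(O)$. Thus $O$ contains some $R(\mathbf g)$. By Theorem 3.4, it suffices to meet every $R(\mathbf g)$.

*Step 2. Continuity.* Let $E$ be the smallest face of $C$ containing $R(\mathbf g)$, so that $\operatorname{ri}R(\mathbf g)\subseteq\operatorname{ri}E$. Write $x\in\operatorname{ri}R(\mathbf g)$ as $\sum_j\alpha_jg^j-\kappa$, with convex weights $\alpha_j$ and $\kappa\in K_J$. For $\mathbf h=(h^j)_{j\in J}$ near $\mathbf g$, put $x(\mathbf h)=\sum_j\alpha_jh^j-\kappa$.

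If $s_l$ vanishes on $E$, then $f_l(\kappa)=0$, and so $s_l(x(\mathbf h))\ge0$. Every other $s_l$ is positive at $x$. Hence

$$x(\mathbf h)\in R(\mathbf h)\text{ for }\mathbf h\text{ near }\mathbf g,\qquad x(\mathbf h)\to x\text{ as }\mathbf h\to\mathbf g.\tag{4.2}$$

So $\delta(\mathbf g)=\operatorname{dist}(R(\mathbf g),S)$ is upper semicontinuous. It is also lower semicontinuous, since $R$ has closed graph and $S$ is compact.

*Step 3. A local construction.* Let $\delta(\mathbf g)>0$ and $x\in\operatorname{ri}R(\mathbf g)$. We claim that every neighbourhood of $x$ contains a polytope $P\subseteq C$ of dimension at most $m-3$ which meets $R(\mathbf h)$ for all $\mathbf h$ near $\mathbf g$.

By (4.1) and the first paragraph, $R(\mathbf g)$ misses all faces of dimension at most $m-3$. Thus each of its points lies in at most two facets. If $\dim E=m-2$, then $R(\mathbf g)$ meets only two facets, contrary to $|J|\ge3$. Two cases remain.

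Case 1. $E=C$. Take a small $k\in\operatorname{int}K$ with $x-k\in C$. By (4.1) and (4.2), $P=\{x-k\}$ has the required property.

Case 2. $E$ is a facet $C_{j_0}$. We first show that $\dim R(\mathbf g)\ge2$. Otherwise $R(\mathbf g)=[a,b]$, and every facet meeting it contains $a$ or $b$. Since $|J|\ge m\ge3$, this forces $m=3$ and $J=\{j_0,i,l\}$, with $a\in C_i$, $b\in C_l$, and $f_{j_0},f_i,f_l$ linearly independent. Take $\kappa\in K_J$ with $f_{j_0}(\kappa)=f_i(\kappa)=0$ and $f_l(\kappa)=1$. For small $\tau>0$, the point $a-\tau\kappa$ lies in $C_i$, and it lies in $[a,b]$ by (4.1). Then $[a,b]\subseteq C_i$, so $b$ lies in three facets, a contradiction.

Now choose a nondegenerate triangle with vertices $x^1,x^2,x^3\in\operatorname{ri}R(\mathbf g)$ and barycentre $x$. Let $P\subseteq E$ be a small $(m-3)$-dimensional cube centred at $x$ and orthogonal to the triangle. Fix $k\in\operatorname{int}K$, and move each $x^r(\mathbf h)$ in the direction $-k$ to the hyperplane containing $E$. For $\mathbf h$ near $\mathbf g$, the resulting points lie in $E$, hence in $R(\mathbf h)$ by (4.1), and they tend to $x^1,x^2,x^3$. The original triangle and $P$ meet transversally in this hyperplane, at a relative interior point of both. So the perturbed triangle also meets $P$. This proves the claim.

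*Step 4. The test set.* For $n\in\mathbb Z$, the set $\mathcal G_n=\{\mathbf g:2^{-n}\le\delta(\mathbf g)\le2^{1-n}\}$ is compact, and it is empty for $n$ below some $n_0$. By Step 3 and compactness, there is a finite union $T_n\subseteq C$ of polytopes of dimension at most $m-3$ which lies within distance $2^{2-n}$ of $S$ and meets $R(\mathbf g)$ for all $\mathbf g\in\mathcal G_n$. The set

$$T=S\cup\bigcup_{n\ge n_0}T_n$$

is compact and meets every $R(\mathbf g)$. □

## 5 The Complexity of Recognizing Near (C,ε)-Subconvexlikeness

Theorem 4.2 limits criteria of the form (1.2). The next result applies to criteria of any form.

**Theorem 5.1.** *Fix a rational $\varepsilon\ge0$. Consider the problem of deciding, given $m$ and a nonempty finite set $B\subseteq\mathbb Q^m$, whether $B$ is nearly $(H_m,\varepsilon)$-subconvexlike.*

(i) *If $\varepsilon=0$, the problem is solvable in polynomial time.*

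(ii) *If $\varepsilon>0$, it is coNP-complete. This holds even for sets with $0\in B$ and $\operatorname{clcone}(B+\varepsilon H_m)\cap(-\mathbb R^m_+)=\{0\}$.*

*Proof.* The set $\operatorname{clcone}(B+H_m(\varepsilon))$ is the union over $b\in B$ of the polyhedral cones

$$M_b=\{y:\ y\ge\lambda b\text{ and }\sigma(y)\ge\lambda(\sigma(b)+\varepsilon)\text{ for some }\lambda\ge0\}.\tag{5.1}$$

Fourier–Motzkin elimination of $\lambda$ describes each $M_b$ by $O(m^2)$ inequalities, computable in polynomial time [12].

(i): By the two-point form of (1.1), it suffices to check that the cones $M_b$ cover each segment joining two points of $B$. Each cone cuts out a computable closed interval, possibly empty, and the covering is checked by sorting.

(ii): We may take $\varepsilon=1$. By Lemma 2.2(iii), $M(B)$ is nonconvex exactly when some $y\in\operatorname{co}B+H_m$ violates one inequality of each $M_b$. Once these inequalities are chosen, the existence of $y$ is decided by linear programming. So the problem is in coNP.

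For hardness we use the NP-complete vertex cover problem [9]. Given a graph on $\{1,\dots,n\}$ with $n\ge3$ and at least one edge, and an integer $k\ge1$, it asks whether some set of at most $k$ vertices meets every edge.

For an edge $E$, define $a^E\in\mathbb Q^n$ by $a^E_i=1/(k+1)$ for $i\in E$ and $a^E_i=1$ otherwise. All these vectors have the same coordinate sum $\alpha>1$. With $m=n+1$, put

$$g^E=\frac{(a^E,-1)}{\alpha-1},\qquad h^i=\frac{\mathbf 1-e_i}{n}\quad(i=1,\dots,n).$$

Let $B$ consist of $0$ and all the points $-g^E$ and $-h^i$. Since $\sigma(g^E)=\sigma(h^i)=1$, formula (5.1) gives

$$M_0=\mathbb R^m_+,\qquad M_{-h^i}=\{y:\sigma(y)\ge0,\ y_i\ge0\},$$

$$M_{-g^E}=\{y:\sigma(y)\ge0,\ y+\lambda g^E\ge0\text{ for some }\lambda\ge0\}.$$

Thus $M(B)\subseteq\{\sigma\ge0\}$, and in particular $M(B)\cap(-\mathbb R^m_+)=\{0\}$.

Every $y$ with $\sigma(y)\ge0$ is the midpoint of $y\pm\lambda(e_1-e_2)$, and for large $\lambda$ these points lie in $M_{-h^1}$ and $M_{-h^2}$, respectively. So $M(B)$ is convex if and only if it equals $\{\sigma\ge0\}$. By Lemma 2.2(ii), this holds if and only if $M(B)$ contains $\{\sigma=0\}$.

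The points of $\{\sigma=0\}$ outside $M_0$ and all $M_{-h^i}$ are the positive multiples of the points $(-x,1)$, where $x\in\mathbb R^n$ has positive coordinates with sum $1$. Such a point lies in $M_{-g^E}$ if and only if $x\le a^E$. Hence $M(B)$ is nonconvex if and only if, for some such $x$, the set

$$\{i:x_i>1/(k+1)\}$$

meets every edge. This set has at most $k$ elements. Conversely, given a vertex cover with at most $k$ elements, a small perturbation of the uniform probability vector on it is such an $x$. □

**Remark 5.2.** Convexity recognition for unions of polyhedra was studied in [1], and Elbassioni and Tiwary [3] proved coNP-completeness for unions of arbitrary polytopes. Here the cones are generated by translates of one standard set. Part (i) shows that a restriction of this kind can make the problem easy. In part (ii), hardness persists when the origin is known to be an $(H_m,\varepsilon)$-Benson proper efficient point of $B$.

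## 6 Test Sets and the Lagrangian Multiplier Theorem

Let $A$ be a nonempty subset of a real linear space, and let $D\subseteq Z$ be a proper solid closed convex cone. For set-valued maps $F:A\rightrightarrows\mathbb R^m$ and $G:A\rightrightarrows Z$ with nonempty values, consider

$$(VP)\qquad\min_{x\in V}F(x),\qquad V=\{x\in A:G(x)\cap(-D)\ne\emptyset\}.$$

**Definition 6.1** ([4]; see also [13, Remark 4.2]). Let $\bar x\in V$ and $\bar y\in F(\bar x)$. The pair $(\bar x,\bar y)$ is a *$(C,\varepsilon)$-Benson proper efficient element* of (VP) if

$$\operatorname{clcone}(F(V)-\bar y+\varepsilon C)\cap(-\operatorname{cone}C)=\{0\}.$$

Put $W=\bigcup_{x\in A}(F(x)-\bar y)\times G(x)$. The multiplier theorem [13, Theorem 4.8] assumes that $\operatorname{clcone}(W+\varepsilon C\times D)$ is convex. One might hope that a test too small to detect this convexity would still produce a multiplier. The next theorem rules this out.

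**Theorem 6.2.** *Let $m\ge2$ and $\varepsilon>0$. Let $C\subseteq\mathbb R^m$ be polyhedral, with $\operatorname{cone}C$ closed and pointed, and let $T\subseteq C$ be nonempty and closed. Then $T$ is a test set if and only if the following implication holds for every problem (VP).*

*Assume that*

(I) *$(\bar x,\bar y)$ is a $(C,\varepsilon)$-Benson proper efficient element of (VP), and $0\in G(\bar x)$;*

(II) *$G(A)\cap(-\operatorname{int}D)\ne\emptyset$;*

(III) *$\operatorname{co}W+\varepsilon T\times\{0\}\subseteq\operatorname{clcone}(W+\varepsilon C\times D)$.*

*Then there is a continuous linear map $\Lambda:Z\to\mathbb R^m$ with $\Lambda(D)\subseteq K$ such that $(\bar x,\bar y)$ is a $(C,\varepsilon)$-Benson proper efficient element of*

$$(UVP)\qquad\min_{x\in A}F(x)+\Lambda(G(x)).$$

*Proof.* Let $T$ be a test set. We first show that $T\times\{0\}$ is a test set for $C\times D$. Let $O$ be a cap of $C\times D$, and put $O_0=\{y:(y,0)\in O\}$. Since $\{0\}\times D\subseteq K_O$, we have $g\in O_0$ whenever $(g,d)\in O\cap(C\times D)$. So $O_0$ meets $C$. The first component of an inner normal at $(g,d)$ belongs to $N(g)$, and hence $K_{O_0}\times\{0\}\subseteq K_O$. Thus $O_0$ is a cap of $C$, and $T\times\{0\}$ meets $O$.

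By Theorem 3.4 and (III), the cone $\mathcal M=\operatorname{clcone}(W+\varepsilon C\times D)$ is convex. The rest of this direction is the usual separation argument, as in [7, 13]. Since $K$ has a compact base, there is an open convex set $U=\operatorname{cone}_+U\supseteq K\setminus\{0\}$ such that $-U$ misses $\operatorname{clcone}(F(V)-\bar y+\varepsilon C)$. Then $-(U\times\operatorname{int}D)$ misses $W+\varepsilon C\times D$, and so it misses $\mathcal M$.

Separation gives $(y^*,z^*)\ne0$ which is nonnegative on $\mathcal M$, with $y^*\ge0$ on $U$ and $z^*\in D^+$. By (II), $y^*\ne0$, so $y^*>0$ on $K\setminus\{0\}$. Choose $p\in K$ with $y^*(p)=1$, and put $\Lambda z=z^*(z)p$. Then $y^*\geq0$ on $F(x)+\Lambda(G(x))-\bar y+\varepsilon C$ for all $x\in A$. Together with $0\in G(\bar x)$, this gives the conclusion.

Now suppose that $T$ is not a test set. Let $O$ be a cap missing $T$, and put $J=J(O)$. The cone $K_J$ is pointed by Lemma 3.3(iii). Choose $g^j\in O\cap\operatorname{ri}C_j$ for $j\in J$, and $g^*\in O\cap\operatorname{int}C$. Let $R\subseteq O\cap C$ be the convex hull of these points. Fix $k\in\operatorname{int}K$, and for $\eta>0$ put

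$$B=\{0\}\cup\{\eta k-g^j:j\in J\}.$$

We claim that, for small $\eta$,

$$T-R\subseteq M(B).\tag{6.1}$$

The closed set $T-R$ misses $-K_J$, because $R-K_J\subseteq O$. Let $\Sigma$ be the closure of $\{v/\|v\|:v\in T-R\}$. Each point of $\Sigma$ is either a normalized point of $T-R$ or a unit vector of $K$. As $K\cap-K_J=\{0\}$, the compact set $\Sigma$ misses $-K_J$.

So each $v\in\Sigma$ satisfies $f_j(v)>0$ for some $j\in J$. As $g^j\in\operatorname{ri}C_j$, we have $g^j+\tau v\in\operatorname{int}C$ for some $\tau>0$. Then $g^j-\eta k+\tau v'\in C$ for all $v'$ near $v$ and all small $\eta$, which gives $v'\in M(B)$. By compactness, (6.1) holds for some $\eta>0$, which we now fix.

Next, $f_j\ge\eta f_j(k)>0$ on $C+\eta k-g^j$. Hence the cone generated by this set meets $-K$ only at $0$. Passing to its closure adds only the recession cone $K$ [10, Theorem 9.6]. Therefore

$$M(B)\cap(-K)=\{0\}.\tag{6.2}$$

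Let $Z=\mathbb R$ and $D=\mathbb R_+$. Let $A$ consist of distinct points $x_b$, $b\in B$, and one further point $x^*$. Define

$$F(x_b)=\{\varepsilon b\},\quad G(x_b)=(-\infty,0],\qquad F(x^*)=\{-\varepsilon g^*\},\quad G(x^*)=\{1\}.$$

Take $\bar x=x_0$ and $\bar y=0$. Then (I) follows from (6.2), and (II) is clear. The right-hand side of (III) contains $M(B)\times\mathbb R$. Since $R\subseteq K$, we have $\operatorname{co}(B\cup\{-g^*\})\subseteq K-R$. So (III) follows from (6.1) and Lemma 2.2(ii).

Every admissible map has the form $\Lambda z=zp$ with $p\in K$. If $p\ne0$, the image set of (UVP) contains $-\mathbb R_+p$, so the closed cone in Definition 6.1 contains $-p$. If $p=0$, that cone contains $\varepsilon(C-g^*)$, a neighbourhood of $0$, and so it equals $\mathbb R^m$. In neither case is $(\bar x,\bar y)$ a $(C,\varepsilon)$-Benson proper efficient element of (UVP). □

**Remark 6.3.** Theorem 6.2 applies to $H_m$, since $\operatorname{cone}H_m=\mathbb R^m_+$. For $m\ge3$, the multiplier theorem therefore holds under (III) with the set $T^*$ of Theorem 4.2. It fails for every nonempty finite $T\subseteq H_m$ and for every nonempty closed $T\subseteq H_m$ of Hausdorff dimension below $m-3$, even when the decision set $A$ is finite.
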